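\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{df}{Definition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tv}{\mathrm{TV}}

\title{\bf Cutoff for Copulas Related to Expanding Maps, and Its Failure for Manneville-Pomeau Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

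\begin{document}
\maketitle

\begin{abstract}
In this work we study how large the lag $h$ must be before the ranks of $n$ independent observations from the copula of $(X,T^h(X))$ look like a uniform random permutation. Here $X$ follows the absolutely continuous invariant law of an interval map $T$. For every $C^\infty$ expanding map with finitely many full branches, we prove a total variation cutoff at a lag of order $\log n$. We compute its constant in two regimes. For increasing branches and no slow Ruelle resonance, it is given by the topological pressure. This extends to nonlinear maps the cutoff times found by Bayer and Diaconis and by Sellke for riffle shuffles. When a resonance is slow enough, it takes over and a different formula holds. In the remaining cases we bound the constant. For Manneville-Pomeau processes with parameter $s\in(0,1)$ there is no cutoff: the transition occurs at lags of order $n^{s/(1-s)}$, and we find its whole profile.
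\end{abstract}

\section{Introduction}

If $T$ is an interval map and $X$ follows its invariant law, the copula of $(X,T^h(X))$ is singular at every lag $h$. Lopes and Pumi (2011) study these copulas for the Manneville-Pomeau transformation. In their Remark 5.2 they observe, from simulated samples of size 500, that the dependence becomes hard to see as the lag grows. In this work we ask at which lag it becomes invisible to every rank test. In other words, we study the total variation distance $d_n(h)$ between the uniform law on permutations and the law of the ranks of $n$ independent observations from the lag $h$ copula.

For piecewise linear maps this is a question about card shuffling. The doubling map produces the riffle shuffle, and Bayer and Diaconis (1992) show that $d_n(h)$ falls abruptly from 1 to 0 at $h=\frac32\log_2n$. Such a fall is called a cutoff. Increasing branches of unequal slopes produce the asymmetric shuffles of Diaconis et al.\ (1992), whose cutoff was conjectured by Lalley (2000) and proved by Sellke (2022); see Sellke et al.\ (2025) for general pile sizes. The tent map produces a shelf shuffle (Diaconis et al.\ (2013)), with cutoff at $\frac54\log_2n$ (Chen and Ottolini (2024)). Another link between shuffles and dynamical systems is developed in Lalley (1999). In these cutoff theorems the piles are interleaved uniformly and afresh at each step. For a nonlinear map this is in general false, and successive shuffles are dependent.

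We prove that cutoff nevertheless holds for every $C^\infty$ expanding map with finitely many full branches, of any orientations (Theorem \ref{cut}). The proof does not need to locate the cutoff. It rests on an inequality between entropy and total variation which is valid for all copulas. We then bound the location, and compute it to first order in two regimes (Theorem \ref{loc}). If the branches are increasing and the transfer operator has no eigenvalue, other than 1, beyond an explicit radius, then Sellke's formula holds with the topological pressure in place of his power sums. If the exponential rate of decay of correlations is less than half of the least Lyapunov exponent, the cutoff is governed by the leading resonance. This second regime does not occur for riffle shuffles. We do not determine the constant for all of the remaining maps.

Manneville-Pomeau processes with $s\in(0,1)$ behave differently. We show that $d_n(h)$ is, up to a uniformly vanishing error, the probability that the sample meets the leftmost branch of $T^h$ (Theorem \ref{mp}).

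Section 2 collects definitions and standard facts, and Section 3 proves the cutoff. Its location is bounded from above in Section 4 and from below in Section 5. Section 6 treats Manneville-Pomeau processes, and Section 7 concludes.

\section{Some Background}

In this section we fix the notation. Lebesgue measure on $[0,1]$ is denoted by $\lambda$, relative entropy by $\KL$, and total variation distance, with values in $[0,1]$, by $\|\cdot\|_\tv$. For a density $q$ we set $\Ent(q)=\int q\log q$. The variation of a function $f$ is $\var f$. Positive constants $c$, $C$, and those implicit in $\asymp$, may depend on the map and on fixed auxiliary parameters, but not on $n$ or $h$.

\begin{df}
Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from a copula. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered $X_i$'s and let $Y_{[i]}$, the $i$-th \emph{concomitant}, be the value paired with $X_{(i)}$. The \emph{rank permutation} sends $i$ to the rank of $Y_{[i]}$. We denote by $d_n$ the total variation distance between its law and the uniform one. With $P_n$ the law of $(Y_{[1]},\dots,Y_{[n]})$, we set
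\[D_n=\|P_n-\lambda^n\|_\tv\qquad\text{and}\qquad K_n=\KL(P_n\,|\,\lambda^n).\]
\end{df}

Thus $1-d_n$ is the least sum of the two error probabilities of a rank test of independence against the given copula. We have $d_n\le D_n$, and the density of $P_n$ is at most $n!$. Deleting a uniformly chosen coordinate sends $P_{n+1}$ to $P_n$ and $\lambda^{n+1}$ to $\lambda^n$, so $D_n$ and $K_n$ are nondecreasing in $n$.

\begin{df}
A map $T:[0,1]\to[0,1]$ is a \emph{smooth expanding map} if $[0,1]$ is divided into $R\ge2$ intervals, on each of which $T$ extends to a $C^\infty$ diffeomorphism onto $[0,1]$, and $|(T^k)'|\ge c\Lambda^k$ for some $\Lambda>1$ and all $k$.
\end{df}

Such a map has a unique absolutely continuous invariant probability, whose density is positive and $C^\infty$. Conjugation by its distribution function does not change ranks, so until Section 6 we assume that $T$ preserves $\lambda$. The \emph{lag $h$ copula} is then the law of $(X,T^h(X))$ for uniform $X$, and we write $d_n(h)$, $D_n(h)$ and $K_n(h)$ for its distances. Applying $T$ to each coordinate shows that $K_n(h)$ is nonincreasing in $h$.

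The inverse branches $v_w$ of $T^k$ are indexed by the words $w$ of length $|w|=k$. We call $I_w=v_w([0,1])$ a \emph{cylinder} and denote its length by $p_w$. The transfer operator and its centered powers are
\[\L f=\sum_{|w|=1}|v_w'|\,f\circ v_w\qquad\text{and}\qquad Q_kf=\L^kf-\int f.\]
We shall use bounded distortion and exponential decay of correlations (see, for instance, Baladi (2000)) in the following form: for some $c_0>0$ and every $r\ge1$,
\begin{gather}
|v_w'|\asymp p_w,\qquad |v_w^{(r)}|\le C_rp_w,\qquad p_{uw}\asymp p_up_w,\label{dist}\\
\|Q_kf\|_\infty\le Ce^{-c_0k}\big(\sup|f|+\var f\big).\label{bv}
\end{gather}
By \eqref{dist}, the sequences $\max_{|w|=k}p_w$ and $\sum_{|w|=k}p_w^q$ are multiplicative up to constants. Hence there are numbers $\chi>0$ and $\psi(q)$, $q\ge1$, such that, for $k\ge|u|$,
\begin{equation}\label{pres}
\max_{|w|=k}p_w\asymp e^{-\chi k},\qquad \sum_{|w|=k,\ I_w\subset I_u}p_w^q\asymp p_u^q\,e^{-\psi(q)(k-|u|)}.
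\end{equation}
Here $\chi$ is the least Lyapunov exponent and $-\psi(q)$ is the topological pressure of $-q\log|T'|$. The function $\psi$ is continuous and concave, $\psi(1)=0$, and $\psi(q')-\psi(q)\ge\chi(q'-q)$ for $q'\ge q$.

For $0<\varrho\le1$, let $\U_\varrho$ be the set of words whose cylinders are maximal among those of length at most $\varrho$. These cylinders partition $[0,1]$, up to end points, and have length $\asymp\varrho$. If $I_{u_0}$ is a union of some of them, summing \eqref{pres} over them for a large $k$ gives
\begin{equation}\label{count}
\sum_{u\in\U_\varrho,\ I_u\subset I_{u_0}}e^{\psi(q)|u|}\asymp (p_{u_0}/\varrho)^q\,e^{\psi(q)|u_0|}.
\end{equation}

Finally, let $e^{-\gamma}$ be the spectral radius of $Q_1$ on $C^1[0,1]$. By \eqref{dist} and \eqref{pres},
\[\|(\L^kf)'\|_\infty\le Ce^{-\psi(2)k}\|f'\|_\infty+C\|f\|_\infty.\]
Together with \eqref{bv}, this gives $\gamma>0$. By the theorem of Hennion (1993), it also bounds the essential spectral radius by $e^{-\psi(2)}$. So, if $\gamma<\psi(2)$, then $\L$ has an eigenvalue of modulus $e^{-\gamma}$, a \emph{Ruelle resonance}, with a $C^1$ eigenfunction of mean zero.

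\section{Copulas and Expanding Maps: the Cutoff}

In this section we show that the passage from dependence to independence is always abrupt. Let
\[h_n=\min\{h\ge0:\ d_n(h)\le1/2\}.\]

\begin{thm}\label{cut}
Let $T$ be a smooth expanding map. Then $h_n\asymp\log n$ and, for every $\delta\in(0,1)$,
\[\lim_{n\to\infty}\ \inf_{h\le(1-\delta)h_n}d_n(h)=1\qquad\text{and}\qquad\lim_{n\to\infty}\ \sup_{h\ge(1+\delta)h_n}d_n(h)=0.\]
\end{thm}

We shall prove that the entropy is small once $d_n(h)$ has left 1, and that it then decays exponentially. This scheme is the one Salez (2024) uses for Markov chains of nonnegative curvature. Both steps need different arguments here, and the first involves no dynamics.

\begin{prop}\label{rev}
There is an absolute constant $C$ such that, for every copula and every $n\ge2$,
\[(1-D_n)\,K_n\le C\log n.\]
\end{prop}

\begin{proof}
Let $\eps=1-D_n$. Since $K_n\le n\log n$, we may assume $n\eps\ge20$. For $x\ge0$, let $S_1<S_2<\cdots$ be, under $\P_x$, the points of a Poisson process of rate $n$ on $(x,\infty)$, and let $S_0=x$. Given these points, draw independent marks $Y_i$. The law of $Y_i$ is the conditional law of the copula at $S_i$ if $S_i\le1$, and is $\lambda$ otherwise. As the second marginal of the copula is uniform, each mark has conditional density at most $n+1$ given all earlier points and marks. Hence the densities $f_j^x$ of $(Y_1,\dots,Y_j)$ can be chosen consistent in $j$ and with $f^x_j\le(n+1)f^x_{j-1}$.

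Under $\P_0$, the number $N$ of points in $(0,1]$ is Poisson with mean and median $n$. Given $N=m$, the marks have law $P_m\otimes\lambda^{\N}$. Since $D_m\le D_n$ for $m\le n$, the law of the marks is within $1-\eps/2$ of $\lambda^{\N}$. We claim that
\begin{equation}\label{local}
\P_x\Big(\sup_j f_j^x(Y_1,\dots,Y_j)>n^2\Big)\le1-\frac\eps2+\frac4n\qquad\text{for all }x\ge0.
\end{equation}
This is trivial for $x>1$. For $x\le1$, let $A$ be the set of sequences such that $\sup_jf^x_j(y_{i+1},\dots,y_{i+j})>n^2$ for some $0\le i\le2n$. The maximal inequality for nonnegative martingales gives $\lambda^{\N}(A)\le3/n$. Under $\P_0$, the marks of the points beyond $x$ have the law given by $\P_x$, and there are more than $2n$ points before $x$ with probability at most $1/n$. So the left side of \eqref{local} is at most $\P_0((Y_i)\in A)+1/n$, which proves the claim.

We now iterate \eqref{local}, as in Khasminskii's lemma. Under $\P_0$, let $Z_j=f_j^0(Y_1,\dots,Y_j)$, let $\tau_0=0$, and let $\tau_l$ be the first $j$ with $Z_j>n^{5l}$, for $l\ge1$. Condition on $\tau=\tau_l<\infty$ and on all points and marks up to $\tau$, and put $x=S_\tau$. Then $Z_\tau\le(n+1)n^{5l}$, and the later marks have densities $f^x_j$. As functions of the later marks, the ratios $Z_{\tau+j}/Z_\tau$ also form a consistent family of densities. Therefore
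\[V_j=\frac{Z_{\tau+j}}{Z_\tau\,f^x_j(Y_{\tau+1},\dots,Y_{\tau+j})}\]
is a nonnegative supermartingale in the filtration of the later marks, with $V_0=1$. If $\tau_{l+1}<\infty$, then $V_jf_j^x>n^3$ for some $j$, so that $V_j>n$ or $f_j^x>n^2$. By \eqref{local}, this has conditional probability at most $1-\eps/2+5/n\le1-\eps/4$. It follows that
\[\E\log Z_{2n}\le5\log n\sum_{l\ge0}\P_0(\tau_l<\infty)\le20\,\eps^{-1}\log n.\]
The left side is the relative entropy of the first $2n$ marks. Conditioning on $N$ increases it, on average, by at most the Shannon entropy of $N$, which is $O(\log n)$. Given $N=m\in[n,2n]$, it equals $K_m\ge K_n$. Since $\P_0(n\le N\le2n)\ge1/2-1/n$, the result follows.
\end{proof}

The next lemma transfers this bound from concomitants to ranks.

\begin{lema}\label{rank}
Let $T$ be a smooth expanding map and $\eps>0$. For $n$ large, $d_n(h)\le1-\eps$ implies
\[K_n(h)\le C\log n\qquad\text{and}\qquad ne^{-\chi h}\le C\log n.\]
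\end{lema}

\begin{proof}
Let $\mathbf y=(y_1<\dots<y_n)$ be the ordered $Y_i$'s, and let $w_j$ be the word of length $h$ whose cylinder contains the point paired with $y_j$. Given $\mathbf y$, the $w_j$ are independent with laws $(|v_w'(y_j)|)_w$. The rank permutation is a function $\pi(\mathbf w)$ of these words alone, and $P_n$ is the law of $\mathbf y$ rearranged by $\pi(\mathbf w)$.

Let $(\mathbf y',\mathbf w')$ be an independent copy of $(\mathbf y,\mathbf w)$, and let $\widetilde P$ be the law of $\mathbf y$ rearranged by $\pi(\mathbf w')$. Then $\|\widetilde P-\lambda^n\|_\tv=d_n(h)$. Condition on $(\mathbf y,\mathbf y')$ and bound relative entropy by the chi-square divergence. By \eqref{dist},
\[\KL(\widetilde P\,|\,P_n)\le\sum_j\E\sum_{|w|=h}\frac{(v_w'(y_j')-v_w'(y_j))^2}{|v_w'(y_j)|}\le C\sum_j\E(y_j-y_j')^2\le C.\]
Put $\eta=1-D_n(h)$ and choose $A$ with $P_n(A)+\lambda^n(A^c)=\eta$. Then $\widetilde P(A)\ge\eps-\eta$, while $\widetilde P(A)\log(1/P_n(A))\le\KL(\widetilde P\,|\,P_n)+\log2$. Hence $(\eps-\eta)\log(1/\eta)\le C$. So $\eta$ is bounded below, and Proposition \ref{rev} gives the first assertion.

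If $np_w\ge2\log n$ for a word of length $h$, then with probability $1-o(1)$ its cylinder contains at least $\log n$ sample points. These give a monotone run of consecutive concomitants. A uniform permutation has such a run with probability at most $2n/\lceil\log n\rceil!=o(1)$. The second assertion now follows from \eqref{pres}.
\end{proof}

We turn to the decay of entropy. Let $\G_i=\sigma(Y_{[1]},\dots,Y_{[i]})$ and let $q_i$ be the conditional density of $Y_{[i]}$ given $\G_{i-1}$. By the chain rule, $K_n(h)=\sum_i\E\,\Ent(q_i)$. Set $X_{(0)}=0$ and $M_i=(n-i+1)/(1-X_{(i-1)})$.

\begin{lema}\label{cond}
The density $q_1$ is $C^\infty$, and for $i\ge2$ the density $q_i$ is $C^\infty$ on each side of $Y_{[i-1]}$. Moreover,
\begin{equation}\label{der}
\E\|q_i^{(r)}\|_\infty\le C_r\,n\,(1+ne^{-\chi h})^r,\qquad \|q_i\|_\infty\le C\big(1+e^{-\chi h}\,\E[M_i\,|\,\G_{i-1}]\big),
\end{equation}
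and $\E[M_i\,|\,\G_{i-1}]$, $1\le i\le n$, is a martingale of mean $n$. If all branches are increasing, the jump of $q_i$ at $Y_{[i-1]}$ is $\E\big[M_i/(T^h)'(X_{(i-1)})\,\big|\,\G_{i-1}\big]$.
\end{lema}

\begin{proof}
Let $m=n-i+1$ and $x=X_{(i-1)}$. Given the earlier order statistics, $X_{(i)}$ has density $\phi(z)=m(1-z)^{m-1}(1-x)^{-m}\one_{z>x}$. So $q_i=\E[\L^h\phi\,|\,\G_{i-1}]$, which for $i\ge2$ is a finite mixture over the preimages $x$ of $Y_{[i-1]}$. The only discontinuity of $\L^h\phi$ is at $T^h(x)$, where it jumps by $M_i/(T^h)'(x)$. This proves the first and last assertions.

Away from $x$ we have $|\phi^{(j)}|\le m(m-1)\cdots(m-j)(1-x)^{-j-1}$. The mean of this bound is at most $n^{j+1}$, since $1-x$ has the Beta$(m+1,n-m)$ law for $i\ge2$. By \eqref{dist},
\[|(\L^h\phi)^{(r)}|\le C_r\sum_{j\le r}\sum_{|w|=h}p_w^{j+1}\|\phi^{(j)}\|_\infty,\qquad
\L^h\phi\le C\sum_{|w|=h}p_w\sup_{I_w}\phi\le C(1+e^{-\chi h}\var\phi),\]
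and \eqref{der} follows. Finally, integration against $\phi$ shows that $M_i$ is a martingale for the filtration $\sigma(X_{(1)},\dots,X_{(i-1)})$, which contains $\G_{i-1}$.
\end{proof}

We also need an interpolation inequality. For $r\ge1$, an interval $J$ and $f\in C^r(J)$,
\begin{equation}\label{interp}
\sup_J|f|+\var_Jf\le C_r\Big(\frac1{|J|}\int_J|f|+|J|^r\sup_J|f^{(r)}|\Big).
\end{equation}
To see this, rescale $J$ to $[0,1]$, subtract a Taylor polynomial of degree $r-1$, and use the equivalence of norms on such polynomials.

\begin{prop}\label{decay}
Let $T$ be a smooth expanding map and $\eta\in(0,1)$. If $K_n(h)\le n^\eta$ and $ne^{-\chi h}\le n^\eta$, then $d_n(h+k)\le Cn^{-\eta/2}$ for all $k\ge(6\eta/c_0)\log n$.
\end{prop}

\begin{proof}
Fix an integer $r\ge2/\eta$ and let $f=q_i-1$. Divide $[0,1]$ into at most $n^{2\eta}+2$ intervals $J$ of length at most $n^{-2\eta}$, on each of which $f$ is smooth. By \eqref{bv} and \eqref{interp},
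\[\|Q_k(f\one_J)\|_2^2\le2\|Q_k(f\one_J)\|_\infty\int_J|f|\le Ce^{-c_0k}\Big(\int_Jf^2+n^{-2r\eta}\|q_i^{(r)}\|_\infty\int_J|f|\Big).\]
We sum over $J$, using the Cauchy-Schwarz inequality and the elementary bounds $\Ent(q)\le\|q-1\|_2^2\le2\|q\|_\infty\Ent(q)$. This gives
\begin{equation}\label{sdpi}
\Ent(\L^kq_i)\le Cn^{2\eta}e^{-c_0k}\Big(\|q_i\|_\infty\Ent(q_i)+n^{-2r\eta}\|q_i^{(r)}\|_\infty\Big).
\end{equation}

Let $G_i\in\G_{i-1}$ be the event that $\|q_j\|_\infty\le n^{2\eta}$ for all $j\le i$. Lemma \ref{cond} and the maximal inequality give $P_n(G_n^c)\le Cn^{-\eta}$. Let $P'$ be the law whose $i$-th conditional density is $q_i$ on $G_i$ and 1 elsewhere. Then $\|P'-P_n\|_\tv\le Cn^{-\eta}$. Let $P''$ be the image of $P'$ when $T^k$ is applied to each coordinate. By the chain rule, the convexity of $\Ent$, \eqref{sdpi} and \eqref{der},
\[\KL(P''\,|\,\lambda^n)\le\sum_i\E\big[\one_{G_i}\Ent(\L^kq_i)\big]\le Cn^{2\eta}e^{-c_0k}\big(n^{2\eta}K_n(h)+1\big)\le Cn^{-\eta}.\]
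The corresponding image of $P_n$ is the law of the concomitants at lag $h+k$, so Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cut}]
Lemma \ref{rank} gives $h_n\ge(1-o(1))\chi^{-1}\log n$. The bound $h_n=O(\log n)$ is in Proposition \ref{upper} below, whose proof does not use the present theorem. Fix $\eps\in(0,1/2]$ and choose $\eta\in(0,1)$ with $6\eta/c_0<\delta/(2\chi)$. By Lemma \ref{rank} and Proposition \ref{decay}, for $n$ large,
\[d_n(h)\le1-\eps\quad\Longrightarrow\quad d_n(h')\le Cn^{-\eta/2}\ \text{ for all }h'\ge h+\delta h_n-1.\]
Taking $h=h_n$ gives the second limit. If the hypothesis held for some $h\le(1-\delta)h_n$, we would get $d_n(h_n-1)<1/2$, against the definition of $h_n$. This gives the first limit.
\end{proof}

\section{Location of the Cutoff: Upper Bound}

In this section we state where the cutoff occurs and prove the upper bound. Define $t\in(1,2]$ and $\theta>t$ by
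\[\psi(t)=\min\{\psi(2),2\gamma\}\qquad\text{and}\qquad\psi(\theta)=2\psi(t).\]
Thus $t=2$ exactly when $\L$ has no eigenvalue on $C^1[0,1]$, other than 1, of modulus greater than $e^{-\psi(2)/2}$. Set
\[\kappa_1=\frac1\chi,\qquad\kappa_2=\frac{1+t}{2\psi(t)},\qquad\kappa_3=\frac{1+t+\theta}{4\psi(t)},\qquad\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}.\]

\begin{thm}\label{loc}
For every smooth expanding map,
\[\kappa_1\le\liminf_{n\to\infty}\frac{h_n}{\log n}\le\limsup_{n\to\infty}\frac{h_n}{\log n}\le\kappa.\]
\begin{enumerate}
\item[(i)] If $t=2$ and all branches are increasing, then
\[\lim_{n\to\infty}\frac{h_n}{\log n}=\kappa=\max\Big\{\frac1\chi,\ \frac{3+\theta}{4\psi(2)}\Big\}.\]
\item[(ii)] If $t<2$, then $\liminf h_n/\log n\ge\kappa_2$, so that $h_n/\log n\to\kappa$ whenever $\kappa_3\le\max\{\kappa_1,\kappa_2\}$. In particular, if $2\gamma<\chi$, then
\[\lim_{n\to\infty}\frac{h_n}{\log n}=\frac{1+\psi^{-1}(2\gamma)}{4\gamma}.\]
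\end{enumerate}
\end{thm}

\begin{rmk}
For a piecewise linear map, $\gamma\ge\psi(2)$ and $e^{-\psi(q)}=\sum_{|w|=1}p_w^q$, so (i) recovers Theorem 1 of Sellke (2022). In general, with sums over $|w|=1$,
\[e^{-\gamma}\le\sup\sum_w\big(v_w'^2+|v_w''|\big)\qquad\text{and}\qquad e^{-\psi(2)}\ge\inf\sum_wv_w'^2.\]
Hence $t=2$ for all $\lambda$-preserving maps whose inverse branches are $C^2$-close to those of a piecewise linear one. The tent map, whose constant is $5/(4\log2)$, shows that (i) needs its hypothesis on orientation.
\end{rmk}

\begin{rmk}
Examples for (ii) come from Blaschke products, whose resonances are studied in Bandtlow et al.\ (2017). In the variable $z=e^{2\pi ix}$, consider $z\mapsto z(2z^m+1)/(2+z^m)$. This map preserves $\lambda$ and has $T'\ge1+m/3$, and comparing Fourier coefficients gives $\L z=z/2$. So $2\gamma\le\log4<\chi$ for $m\ge10$, and the cutoff constant exceeds $1/(2\log2)$. The formula in (i) would instead give a constant tending to 0 as $m\to\infty$.
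\end{rmk}

The dynamics enters the upper bound through the next lemma. Let $b(x)$ be the length of the cylinder of generation $h$ which contains $x$.

\begin{lema}\label{ind}
There are numbers $\Gamma_h\ge1$, with $\log\Gamma_h=o(h)$, such that for every interval $J\subset[0,1]$,
\[\|Q_h\one_J\|_2^2\le\Gamma_h\int_J\max\{|J|,b\}^{2-t}\,b^{t-1}.\]
\end{lema}

\begin{proof}
Split $J$ into its maximal cylinders of generation at most $h$, of which there are at most $2R$ in each generation, and at most two remaining intervals, each inside a cylinder of generation $h$. For a cylinder, $Q_h\one_{I_u}=Q_{h-|u|}|v_u'|$. Since $\psi(t)\le2\gamma$, \eqref{dist} and \eqref{pres} give
\[\|Q_h\one_{I_u}\|_2^2\le e^{o(h)}p_u^2\,e^{-\psi(t)(h-|u|)}\le e^{o(h)}p_u^{2-t}\int_{I_u}b^{t-1}.\]
For a remaining interval $J'$ we have $\|Q_h\one_{J'}\|_2^2\le\|\L^h\one_{J'}\|_\infty|J'|\le C\int_{J'}b$. Now apply the Cauchy-Schwarz inequality to these $O(h)$ pieces.
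\end{proof}

Like Sellke (2022), we shall estimate a second moment of the likelihood ratio. In view of Proposition \ref{decay}, any polynomial bound will suffice. We obtain one from a general criterion.

Let $\xi:[0,\infty)\to L^2[0,1]$ be a step function, vanishing on $[n,\infty)$, such that each $1+\xi(z)$ is a probability density. Let $S_1<S_2<\cdots$ be the points of a Poisson process of rate 1 on $(0,\infty)$, and set
\[F(y_1,\dots,y_n)=\E\prod_{i=1}^n\big(1+\xi(S_i)(y_i)\big).\]
Let $\D_j$ be the set of half-open dyadic intervals of length $2^j$ which meet $[0,n)$. Put $j_*=\lfloor\log_4n\rfloor$ and $\D=\bigcup_{j\le j_*}\D_j$, negative $j$ included. Given weights $\beta_I>0$, define, for $I,J\in\D$,
\[\sigma(I)=\sup_{\text{intervals }I'\subset I}\Big\|\int_{I'}\xi(z)\,dz\Big\|_2,\qquad W(J)=\beta_J+\sum_{I\in\D,\ I\subseteq J}\frac{\sigma(I)^2}{\beta_I}.\]
Finally, with $B$ ranging over the dyadic intervals of length $4^j$, let
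\[\omega_j=\max_{J\in\D_j}W(J)\quad(j<0),\qquad\omega_j=\max_B\Big(2^{-j}\sum_{J\in\D_j,\ J\subset B}W(J)^2\Big)^{1/2}\quad(0\le j\le j_*).\]

\begin{prop}\label{crit}
There is an absolute constant $\omega_*\in(0,1)$ such that $\sum_{j\le j_*}\omega_j\le\omega_*$ implies $\|F\|_2^2\le33n^2$.
\end{prop}

\begin{proof}
Since each $\xi(z)$ has mean zero, expanding the product gives an orthogonal decomposition $F=1+\sum_AF_A$ over the nonempty sets $A\subset\{1,\dots,n\}$. Let $g_k$ be the density of $S_k$, extended by zero to the negative axis. If the elements of $A$ are the partial sums of $k_1,\dots,k_r$, then
\begin{equation}\label{chain}
F_A=\int_{[0,n)^r}g_{k_1}(z_1)\prod_{l=2}^rg_{k_l}(z_l-z_{l-1})\ \xi(z_1)\otimes\dots\otimes\xi(z_r)\,dz.
\end{equation}

We first decompose the kernels. By the fundamental theorem of calculus in each variable, a $C^2$ function $G$ on a square of side $\ell$ is a signed mixture of indicators of subrectangles. The total mass of the mixture is at most $\|G\|_\infty+\ell\|\partial_1G\|_\infty+\ell\|\partial_2G\|_\infty+\ell^2\|\partial_1\partial_2G\|_\infty$. For $k\ge4$ and $i=0,1,2$,
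\[|g_k^{(i)}(u)|\le Ck^{-(i+1)/2}\big(1+|u-k|/\sqrt k\big)^{-2}.\]
This is immediate for $k<8$. For $k\ge8$ it follows by Fourier inversion, because the characteristic function of $(S_k-k)/\sqrt k$ and its first two derivatives are bounded at $v$ by $C(1+v^2)^{-3}$. Thus, if $j\ge1$, $4^j\le k<4^{j+1}$ and $\ell=2^j$, then on $J\times J'$, with $J,J'\in\D_j$, the kernel $g_k(z'-z)$ is such a mixture, of mass at most
\[a_k(J,J')=C\ell^{-1}\big(1+|\Delta-k|/\ell\big)^{-2},\qquad\Delta=\inf J'-\inf J.\]
For $k\le3$ the same holds with $j=0$, except on the diagonal squares. There we split $\{z<z'\}$ into the squares $I^-\times I^+$, where $I^-$ and $I^+$ are the halves of an $I\in\D$ with $|I|\le1$. On each of them the mass is at most $C$.

Next, for $J\in\D$ define a nonnegative vector $\alpha_J\in\ell^2(\D)$ by
\[\alpha_J(I)^2=\beta_J\one_{I=J}+\frac{\sigma(I)^2}{\beta_I}\one_{I\subseteq J}.\]
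Then $\|\alpha_J\|^2=W(J)$, and the vectors of any one scale are orthogonal. Dyadic intervals are nested or disjoint, so looking at the coordinate of the smaller one gives $\sigma(J\cap J')\le\langle\alpha_J,\alpha_{J'}\rangle$, where $\sigma(\emptyset)=0$. In particular $\sigma(J)\le\langle\alpha_J,e\rangle$ for $e=\sum_{J'\in\D_{j_*}}\alpha_{J'}$, and $\|e\|^2\le4\cdot2^{j_*}\omega_{j_*}\le4\sqrt n$. For $4^j\le k<4^{j+1}$, consider the nonnegative matrices
\[A_k^\circ=\sum_{J,J'\in\D_j}a_k(J,J')\,\alpha_J\alpha_{J'}^{\top},\qquad H=C\sum_{|I|\le1}\alpha_{I^-}\alpha_{I^+}^{\top},\qquad A_k=A_k^\circ+\one_{k\le3}H.\]

Insert the mixtures into \eqref{chain}. Being unimodal, $g_{k_1}$ is itself a mixture of indicators of intervals, of mass at most 1. Once squares $J_l\times J_l'$, $2\le l\le r$, and subrectangles of them are chosen, the integral is a tensor product of integrals of $\xi$ over intervals. These intervals lie in $J_2$, $J_2'\cap J_3,\dots,J_{r-1}'\cap J_r$ and $J_r'$, respectively. Hence
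\[\|F_A\|_2\le\langle e,A_{k_2}\cdots A_{k_r}e\rangle.\]
This also holds for $r=1$, as $\sum_{J\in\D_{j_*}}\sigma(J)\le\|e\|^2$. Squaring and summing over $A$, we obtain
\begin{equation}\label{neumann}
\|F\|_2^2\le1+n\|e\|^4\sum_{r\ge0}\|\mathcal M\|^r,\qquad\text{where}\quad\mathcal M=\sum_{k\le n}A_k\otimes A_k.
\end{equation}

It remains to show that $\|\mathcal M\|\le1/2$. Orthogonality at each scale gives $\|H\|\le C\sum_{j<0}\omega_j$. For $0\le j\le j_*$, let $\mathcal M_j=\sum_kA_k^\circ\otimes A_k^\circ$, with $k$ running over $[4^j,4^{j+1})$. Write $\mathcal M_j$ in the orthonormal system obtained by normalizing the vectors $\alpha_J\otimes\alpha_{\tilde J}$, $J,\tilde J\in\D_j$. Apply Schur's test with the vector $(W(J)W(\tilde J))^{1/2}$, and then the Cauchy-Schwarz inequality in $k$. This bounds $\|\mathcal M_j\|$ by the larger of
\[\max_J\sum_k\Big(\sum_{J'}a_k(J,J')W(J')\Big)^2\]
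and the same expression with $a_k$ transposed. Now $\sum_{J'}a_k(J,J')\le C/\ell$ and $\sum_ka_k(J,J')\le C(1+|\Delta|/\ell^2)^{-2}$. So both expressions are at most
\[\max_J\ \frac C\ell\sum_{J'}\frac{W(J')^2}{(1+|\Delta|/\ell^2)^2}\le C\omega_j^2,\]
as one sees by grouping the $J'$ in blocks of length $\ell^2$. Since all entries are nonnegative,
\[\|\mathcal M\|\le3\big(\|\mathcal M_0\|^{1/2}+\|H\|\big)^2+\sum_{j=1}^{j_*}\|\mathcal M_j\|\le C\omega_*^2.\]
For $\omega_*$ small, the result follows from \eqref{neumann}.
\end{proof}

\begin{prop}\label{upper}
For every smooth expanding map, $\limsup h_n/\log n\le\kappa$.
\end{prop}

\begin{proof}
Fix $\eps>0$, let $h=\lceil(\kappa+\eps)\log n\rceil$, and take $n$ large. Since $\kappa\ge1/\chi$, we have $ne^{-\chi h}\le1$ and $nb\le1$. By Proposition \ref{decay}, applied with arbitrarily small $\eta$, it suffices to prove that $K_n(h)=O(\log n)$. Put $\delta=n^{-\eps\psi(t)/2}$ and $\Gamma=\Gamma_h=n^{o(1)}$.

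Let $\nu$ be the measure on $[0,n)$ with density $(nb(z/n))^{t-1}$. We claim that, if $1\le\ell\le L\le n$ are powers of 2 and $B$ is a dyadic interval of length $L$, then
\begin{equation}\label{mom}
\sum_{J\subset B\text{ dyadic},\ |J|=\ell}\nu(J)^2\le C\delta^4\,\ell^{2t-\theta}L^{\theta-2\kappa\psi(t)}.
\end{equation}
Indeed, at the cost of a constant factor we may replace the $J$'s by the intervals $nI_u$, $u\in\U_{\ell/n}$, and $B$ by boundedly many intervals $nI_{u_0}$, $u_0\in\U_{L/n}$. These words have length at most $h$, and $\nu(nI_u)\asymp\ell^te^{-\psi(t)(h-|u|)}$ by \eqref{pres}. By \eqref{count} with $q=\theta$, each $u_0$ contributes at most $C\ell^{2t}(L/\ell)^\theta e^{-2\psi(t)(h-|u_0|)}$. Also $|u_0|\le\chi^{-1}\log(n/L)+C$, so $h-|u_0|\ge\kappa\log L+\eps\log n-C$. This proves \eqref{mom}.

Let $j_0=\lceil3\log_2n\rceil$. On each $I\in\D_{-j_0}$, let $\xi$ take the constant value $2^{j_0}n\,Q_h\one_{I/n}$. The primitive of $\xi$ is then a piecewise linear interpolation of $z\mapsto nQ_h\one_{[0,z/n]}$. Lemma \ref{ind} therefore gives
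\begin{equation}\label{sig}
\sigma(I)^2\le\Gamma\max\{1,|I|\}^{2-t}\nu(I)\qquad\text{if }|I|\ge2^{-j_0}.
\end{equation}
Inside an interval of $\D_{-j_0}$, $\sigma(I)$ is proportional to $|I|$. For $|I|\ge1$, let $B(I)$ be the dyadic interval of length $|I|^2$ which contains $I$. We choose
\[\beta_I=\delta\Big(\frac{|I|\,\nu(I)}{\nu(B(I))}\Big)^{1/2}\ \text{ if }|I|\ge1,\qquad\beta_I=\frac{\delta}{i^2}\ \text{ if }|I|=2^{-i}<1.\]

Consider first the small scales. For $U\in\D_0$ and $i\ge1$,
\begin{equation}\label{small}
\sum_{I\in\D_{-i},\ I\subset U}\frac{\sigma(I)^2}{\beta_I}\le\Gamma\delta^{-1}\,i^2\min\{1,2^{j_0-i}\}\,\nu(U).
\end{equation}
Since $\nu(U)\le C\delta^2$ by \eqref{mom}, we get $\sum_{j<0}\omega_j\le C\Gamma\delta\log^4n$.

Now let $\ell=2^j$, with $0\le j\le j_*$, and let $J\in\D_j$. By \eqref{sig} and \eqref{small},
\[W(J)\le\beta_J+C\Gamma\delta^{-1}\Big(V_1(J)\log^3n+\sum_{m=1,2,4,\dots,\ell}V_m(J)\Big),\]
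where
\[V_m(J)=m^{3/2-t}\sum_{I\subset J,\ |I|=m}\sqrt{\nu(I)\,\nu(B(I))}.\]
Let $B$ be dyadic of length $\ell^2$. By construction, $\ell^{-1}\sum_{J\subset B}\beta_J^2\le\delta^2$. If $m^2\le\ell$, the Cauchy-Schwarz inequality inside each $B(I)$ gives $V_m(J)\le m^{2-t}\nu(J)\le\ell^{1-t/2}\nu(J)$. Hence, by \eqref{mom},
\[\ell^{-1}\sum_{J\subset B}V_m(J)^2\le C\delta^4\,\ell^{\,1+t+\theta-4\kappa\psi(t)}\le C\delta^4,\]
because $\kappa\ge\kappa_3$. If $\sqrt\ell<m\le\ell$, we apply the Cauchy-Schwarz inequality inside $J$ instead, and get
\[\ell^{-1}\sum_{J\subset B}V_m(J)^2\le m^{2-2t}\sum_{B'\subset B,\ |B'|=m^2}\nu(B')^2\le C\delta^4\,m^{2(1+t-\theta)}\ell^{\,2\theta-4\kappa\psi(t)}.\]
The right side is monotone in $m$. It is at most $C\delta^4$ at $m=\sqrt\ell$, because $\kappa\ge\kappa_3$, and at $m=\ell$, because $\kappa\ge\kappa_2$. Therefore $\omega_j\le C\Gamma\delta\log^3n$. Altogether $\sum_j\omega_j\le C\Gamma\delta\log^4n\to0$, and Proposition \ref{crit} gives $\|F\|_2^2\le33n^2$.

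To return to the sample, let $X_i'$ be uniform in the cell $I/n$, $I\in\D_{-j_0}$, which contains $X_i$, independently for each $i$. Given $X_i'$, the variable $Y_i$ has density $1+\xi(nX_i')$. Let $f$ and $\tilde f$ be the densities of the concomitants of $(X_i,Y_i)$ and $(X_i',Y_i)$. Restricting the expectation which defines $F$ to the event of exactly $n$ points in $[0,n)$ shows that $\tilde f\le C\sqrt n\,F$. The two vectors of concomitants agree unless two sample points share a cell. Hence $f=f_1+f_2$, with $0\le f_1\le\tilde f$, $0\le f_2\le n!$ and $\int f_2\le n^{-2}$. By convexity and Jensen's inequality,
\[K_n(h)\le\int f_1\log(2f_1)+\int f_2\log(2f_2)\le\log2+\log\big(1+\|\tilde f\|_2^2\big)+n^{-2}\log n!=O(\log n).\qedhere\]
\end{proof}

\section{Location of the Cutoff: Lower Bounds}

In this section we complete the proof of Theorem \ref{loc}. By Lemma \ref{rank}, no test has to be constructed: it is enough to show that the entropy exceeds a positive power of $n$. The first obstruction is the nonlinear form of the ``cold spots'' of Lalley (2000). It comes from neighboring sample points which lie in the same cylinder.

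\begin{prop}\label{jump}
Suppose that $t=2$ and all branches are increasing, and let $\kappa_1<a<\kappa_3$. For $h=\lfloor a\log n\rfloor$ and $n$ large, $K_n(h)\ge n^c$.
\end{prop}

\begin{proof}
Let $\tilde b(x)=\one\{T^h(x)\in[1/4,3/4]\}/(T^h)'(x)$ and $s_i=\E[M_i\tilde b(X_{(i-1)})]$, for $2\le i\le n$. By Lemma \ref{cond}, $s_i$ is the expectation of the jump of $q_i$ on the event $Y_{[i-1]}\in[1/4,3/4]$. Fix $\eta>0$ and an integer $r\ge2/\eta$. Apply \eqref{interp} to $q_i-1$ on the two intervals of length $n^{-\eta}$ adjacent to $Y_{[i-1]}$. Since $ne^{-\chi h}\le1$, \eqref{der} gives $s_i\le Cn^\eta\,\E\|q_i-1\|_1+C/n$. By Pinsker's inequality,
\begin{equation}\label{si}
\sum_is_i^2\le C\big(n^{2\eta}K_n(h)+1\big).
\end{equation}

Fix a cylinder $I_{u_0}\subset[1/4,3/4]$ and let $u\in\U_{1/\sqrt n}$, with $I_u\subset I_{u_0}$. There are at least $c\sqrt n$ indices $i$ with $i/n$ interior to $I_u$. For each of them $M_i\ge n/4$ and, by Stirling's formula, the density of $X_{(i-1)}$ is at least $c\sqrt n$ on $I_u$. Since $\int_{I_w}\tilde b\asymp p_w^2$ for $|w|=h$, \eqref{pres} gives $s_i\ge c\sqrt n\,e^{-\psi(2)(h-|u|)}$. By \eqref{count} with $q=\theta$,
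\[\sum_is_i^2\ge c\,n^{(3+\theta)/2}e^{-2\psi(2)h}\ge c\,n^{2\psi(2)(\kappa_3-a)}.\]
Comparing with \eqref{si} for $\eta$ small proves the result.
\end{proof}

The second obstruction is already visible in the laws of the individual concomitants.

\begin{prop}\label{res}
Suppose that $t<2$, and let $\kappa_1<a<\kappa_2$. For $h=\lfloor a\log n\rfloor$ and $n$ large, $K_n(h)\ge n^c$.
\end{prop}

\begin{proof}
As explained in Section 2, there is a nonzero $\phi\in C^1[0,1]$ of mean zero with $\L\phi=\zeta\phi$ and $|\zeta|^2=e^{-\psi(t)}$. Fix $\eta\in(0,1/2)$ and let $\varrho=n^{\eta-1/2}$. For $u\in\U_\varrho$, set $f_u=\one_{I_u}|(T^{|u|})'|\,\phi\circ T^{|u|}$. Then $\L^{|u|}f_u=\phi$ and $\sup|f_u|+\var f_u\le C/\varrho$. Since $a>\kappa_1$, we have $|u|\le h$ and $b\le1/n$. The function $f=\sum_u\bar\zeta^{\,h-|u|}f_u$ satisfies, by \eqref{count},
\[Q_hf=\Sigma\,\phi,\qquad\|f\|_2^2\le C\,\Sigma/\varrho,\qquad\text{where}\quad\Sigma=\sum_u|\zeta|^{2(h-|u|)}\asymp\varrho^{-t}e^{-\psi(t)h}.\]

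Let $\rho_i$ be the density of $X_{(i)}$, and consider the Bernstein-Kantorovich operator $\mathcal Bf=\sum_i\rho_i\int_{(i-1)/n}^{i/n}f$. The variable $Y_{[i]}$ has density $\L^h\rho_i$, and $\sum_i\Ent(\L^h\rho_i)\le K_n(h)$. By the inequalities of Cauchy-Schwarz and Pinsker,
\begin{equation}\label{bern}
\|Q_h\mathcal Bf\|_1^2\le\frac{\|f\|_2^2}n\sum_i\|Q_h\rho_i\|_1^2\le\frac{C\,\Sigma\,K_n(h)}{n\varrho}.
\end{equation}

We show that $\mathcal B$ can be removed from the left side. We have $\mathcal Bf(x)=\E f((N_x+U)/n)$, where $N_x$ is binomial$(n-1,x)$ and $U$ is an independent uniform variable. So $\mathcal B\one_{[0,y]}$ is nonincreasing, with values in $[0,1]$. Let $\varrho'=n^{-1/2}\log n$. By Hoeffding's inequality, $\mathcal B\one_{[0,y]}$ is within $2e^{-\log^2n}$ of $\one_{[0,y]}$ outside $[y-\varrho',y+\varrho']$. Considering level sets, we see that $\mathcal B\one_{[0,y]}-\one_{[0,y]}$ is an average of signed indicators of intervals with end point $y$. All but a fraction $4e^{-\log^2n}$ of these intervals have length at most $\varrho'$.

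Each $f_u$ is a mixture of the functions $\one_{[0,y]}$, $y\in I_u$, by a complex measure of mass at most $C/\varrho$. Let $I_u^*$ be the $\varrho$-neighborhood of $I_u$ in $[0,1]$. By Lemma \ref{ind},
\[\|Q_h(\mathcal Bf-f)\|_1\le\frac C\varrho\sum_u|\zeta|^{h-|u|}\Big(\Gamma_h\,\varrho'^{\,2-t}\int_{I_u^*}b^{t-1}\Big)^{1/2}+C\varrho^{-2}e^{-\log^2n}.\]
The $I_u^*$ have bounded overlap, so $\sum_u\int_{I_u^*}b^{t-1}\le Ce^{-\psi(t)h}\le C\varrho^t\,\Sigma$. The first term is therefore at most $C\,\Sigma\,\Gamma_h^{1/2}(\varrho'/\varrho)^{1-t/2}$, which is $o(\Sigma)$ because $t<2$. The second is $o(\Sigma)$ because $\Sigma\ge n^{-C}$. Hence $\|Q_h\mathcal Bf\|_1\ge c\,\Sigma$, and \eqref{bern} yields
\[K_n(h)\ge c\,n\varrho^{1-t}e^{-\psi(t)h}\ge c\,n^{\psi(t)(\kappa_2-a)-\eta}.\]
It remains to take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loc}]
The general bounds follow from Lemma \ref{rank} and Proposition \ref{upper}. By Lemma \ref{rank}, $K_n(h_n)=O(\log n)$, and $K_n(h)$ is nonincreasing in $h$. Thus $h_n>\lfloor a\log n\rfloor$ for large $n$ whenever Proposition \ref{jump} or Proposition \ref{res} applies. This gives $\liminf h_n/\log n\ge\max\{\kappa_1,\kappa_3\}$ in (i), and $\liminf h_n/\log n\ge\max\{\kappa_1,\kappa_2\}$ in (ii).

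In (i), concavity gives $\psi(3)\le2\psi(2)$, so $\theta\ge3$ and $\kappa_3\ge\kappa_2$. Finally, suppose $2\gamma<\chi$. Then $t<2$, because $\chi\le\psi(2)$. Moreover $\chi(\theta-t)\le\psi(\theta)-\psi(t)=2\gamma<\chi$, so $\theta<1+t$ and $\kappa_3<\kappa_2$. Also $\kappa_2>1/(2\gamma)>\kappa_1$. Hence $\kappa=\kappa_2$.
\end{proof}

\section{Manneville-Pomeau Processes}

In this section we return to the copulas of Lopes and Pumi (2011). Fix $s\in(0,1)$, let $T(x)=x+x^{1+s}\pmod1$, and let $\mu$ be the absolutely continuous invariant probability of $T$. Now $d_n(h)$ refers to the copula of $(X,T^h(X))$ with $X\sim\mu$. It does not change if the process is observed through a strictly monotone function. Let $[0,a_h)$ be the domain of the leftmost branch of $T^h$, and set $m_h=\mu([0,a_h))$.

\begin{thm}\label{mp}
For every $s\in(0,1)$,
\[\lim_{n\to\infty}\ \sup_{h\ge1}\ \big|d_n(h)-\big(1-e^{-nm_h}\big)\big|=0.\]
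Since $m_h\asymp h^{1-1/s}$, the transition takes place at lags of order $n^{s/(1-s)}$, and there is no cutoff.
\end{thm}

We recall the facts needed for the proof (see Thaler (1980) and Young (1999)). The density of $\mu$ is $\asymp x^{-s}$ and is Lipschitz on $Z=[a_1,1]$. The first return map to $Z$ has full branches, is uniformly expanding and has bounded distortion. Let $\varphi$ be the return time, and let $0\le\tau_1<\tau_2<\cdots$ be the times at which an orbit visits $Z$. Then
\[\pi_k:=\mu(\tau_1=k)=\mu(Z\cap\{\varphi>k\})\asymp(k+1)^{-1/s},\qquad m_h=\mu(\tau_1\ge h)=\sum_{k\ge h}\pi_k.\]
By bounded distortion, there is a $C_0$ such that, for every $l$, the law of $T^{\tau_l}(X)$ given $\tau_1,\dots,\tau_l$ has a $\mu$-density on $Z$ of Lipschitz norm at most $C_0$.

We also use the operator renewal theorem of Sarig (2002) and Gou\"ezel (2004, Theorem 1.1, applied to Markov maps in his Section 6). In the present setting it provides numbers $e_k=o(m_k)$ such that, for every probability $\nu$ on $Z$ whose $\mu$-density has Lipschitz norm at most $C_0$,
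\begin{equation}\label{ren}
\Big|\frac{d(T^k_*\nu)}{d\mu}-1-m_k\Big|\le e_k\quad\text{on }Z,\qquad k\ge0.
\end{equation}

Let $l=\lceil\log^2h\rceil$ and $\tau=\tau_l$. Call \emph{cells} the intervals on which $\tau_1,\dots,\tau_l$ are constant. Their lengths, and hence their $\mu$-measures, are at most $Ce^{-cl}=o(m_h^2)$. The theorem will follow from the next lemma.

\begin{lema}\label{prod}
As $h\to\infty$, conditionally on $X\ge a_h$, the joint law of the cell of $X$ and of $T^h(X)$ is within $o(m_h)$, in total variation, of a product law whose second factor has no atoms.
\end{lema}

\begin{proof}
Let $\mu_k$ be the image under $T^k$ of the restriction of $\mu$ to $Z\cap\{\varphi>k\}$, and let $\bar\mu=(1+m_h)\sum_{k\le h}\mu_k$. This measure has no atoms, and its mass is $(1+m_h)(1-m_{h+1})=1+o(m_h)$. Put
\[\Delta(u)=m_{h-u}-m_h+e_{h-u}\ \text{ for }u\le h,\qquad\Delta(u)=4\ \text{ for }u>h.\]
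Fix a cell with $\tau\le h$. Decompose the conditional law of $T^h(X)$ according to the time $h-k$ of the last visit to $Z$ up to time $h$, and apply \eqref{ren} over the $h-\tau-k$ steps from $\tau$ to that visit. We find that the difference between this law and $\bar\mu$ has total mass at most $\sum_{k\le h}\pi_k\Delta(\tau+k)$. For $h$ large, the same bound is trivially true when $\tau>h$. Let $B$ be independent of $X$, with $\P(B=k)=\pi_k$. It suffices to show that
\begin{equation}\label{goal}
\E\big[\Delta(\tau+B);\ \tau_1<h,\ B\le h\big]=o(m_h).
\end{equation}

Fix $\eps\in(0,1/6)$. The distortion bound gives $\P(\tau-\tau_1>\eps h)\le Cl(\eps h/l)^{-1/s}=o(m_h)$. In particular, $(\tau+B)/h\to0$ in probability. On $\{\tau+B\le(1-\eps)h\}$, the ratio $\Delta(\tau+B)/m_h$ is therefore bounded and tends to 0 in probability, so this event contributes $o(m_h)$.

On the rest of the event in \eqref{goal}, $\Delta$ is bounded and one of the following occurs:
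\[\tau-\tau_1>\eps h,\qquad\min\{\tau_1,B\}>\eps h,\qquad\max\{\tau_1,B\}\in[(1-3\eps)h,h].\]
The first two have probability $o(m_h)$, the second by independence. The third has probability at most $C\eps m_h+o(m_h)$, with $C$ independent of $\eps$. Letting $\eps\to0$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mp}]
By passing to subsequences, it suffices to consider $n\to\infty$ with $h$ fixed, or with $h\to\infty$ and $nm_h\to x\in[0,\infty]$. For fixed $h$, the points in $[0,a_h)$ give an increasing run of length of order $n$, so $d_n(h)\to1$. Suppose then that $h\to\infty$.

For the lower bound, let $k=\lceil\sqrt h\rceil$, so that $m_{h+k}/m_h\to1$ and $m_k\to0$. With probability tending to $1-e^{-x}$ we have $X_{(1)}<a_{h+k}$, and then $T^h(X_{(1)})<a_k$. By Markov's inequality, with probability $1-o(1)$ at most $n\sqrt{m_k}$ of the values $T^h(X_i)$ lie below $a_k$. So the first concomitant has rank at most $n\sqrt{m_k}$ with probability at least $1-e^{-x}-o(1)$. Under the uniform law this event has probability at most $\sqrt{m_k}$. Hence $\liminf d_n(h)\ge1-e^{-x}$.

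For the upper bound we may assume $x<\infty$. With probability tending to $e^{-x}$, no sample point lies in $[0,a_h)$. Condition on this event. Two points share a cell with probability $o(n^2m_h^2)=o(1)$, and otherwise the order of the $X_i$ is the order of their cells. By Lemma \ref{prod}, up to an error $o(nm_h)=o(1)$, the $T^h(X_i)$ are independent, identically distributed, nonatomic and independent of the cells. The conditional law of the rank permutation is thus within $o(1)$ of the uniform one, and $\limsup d_n(h)\le1-e^{-x}$.
\end{proof}

\begin{rmk}
The proof shows that an asymptotically optimal rank test needs only the rank of the first concomitant.
\end{rmk}

\begin{rmk}
Proposition 3.4 of Lopes and Pumi (2011), on which their sampling algorithm is based, states that these copulas are supported on line segments. We have not used it, and it cannot hold as stated: for $h=1$ it would imply $m_k=m_1^k$ for all $k$. The piecewise linear lag 1 copula belongs to an asymmetric riffle shuffle, which mixes in $O(\log n)$ steps, whereas the true process needs a power of $n$.
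\end{rmk}

\section{Conclusions}

In this work we have shown that, for every $C^\infty$ expanding map with finitely many full branches, the ranks of a sample from the lag $h$ copula become uniform abruptly, at a lag of order $\log n$. Three obstructions appear in the location of this cutoff: the longest cylinder, neighboring points which share a cylinder, and the leading Ruelle resonance. They determine the constant when the branches are increasing and $t=2$, and also when $t<2$ and $\kappa_3\le\max\{\kappa_1,\kappa_2\}$.

For the other smooth expanding maps we have proved cutoff and bounded the constant, but we do not know in general whether $h_n/\log n$ converges. For Manneville-Pomeau processes with $s\in(0,1)$, a single observation which stays on the left branch for the whole lag decides the matter, and the cutoff is replaced by the profile $1-e^{-nm_h}$.

\subsubsection*{References}
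\small
\begin{description}
\item[] Baladi, V. (2000). {\slshape Positive Transfer Operators and Decay of Correlations}. Singapore: World Scientific.
\item[] Bandtlow, O.F.; Just, W. and Slipantschuk, J. (2017). ``Spectral Structure of Transfer Operators for Expanding Circle Maps''. {\slshape Annales de l'Institut Henri Poincar\'e C}, Vol. \textbf{34}, 31-43.
\item[] Bayer, D. and Diaconis, P. (1992). ``Trailing the Dovetail Shuffle to its Lair''. {\slshape Annals of Applied Probability}, Vol. \textbf{2}, 294-313.
\item[] Chen, R. and Ottolini, A. (2024). ``Cutoff in Total Variation for the Shelf Shuffle''. arXiv:2410.17345.
\item[] Diaconis, P.; Fill, J.A. and Pitman, J. (1992). ``Analysis of Top to Random Shuffles''. {\slshape Combinatorics, Probability and Computing}, Vol. \textbf{1}, 135-155.
\item[] Diaconis, P.; Fulman, J. and Holmes, S. (2013). ``Analysis of Casino Shelf Shuffling Machines''. {\slshape Annals of Applied Probability}, Vol. \textbf{23}, 1692-1720.
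\item[] Gou\"ezel, S. (2004). ``Sharp Polynomial Estimates for the Decay of Correlations''. {\slshape Israel Journal of Mathematics}, Vol. \textbf{139}, 29-65.
\item[] Hennion, H. (1993). ``Sur un Th\'eor\`eme Spectral et son Application aux Noyaux Lipchitziens''. {\slshape Proceedings of the American Mathematical Society}, Vol. \textbf{118}, 627-634.
\item[] Lalley, S.P. (1999). ``Riffle Shuffles and Their Associated Dynamical Systems''. {\slshape Journal of Theoretical Probability}, Vol. \textbf{12}, 903-932.
\item[] Lalley, S.P. (2000). ``On the Rate of Mixing for $p$-Shuffles''. {\slshape Annals of Applied Probability}, Vol. \textbf{10}, 1302-1321.
\item[] Lopes, S.R.C. and Pumi, G. (2011). ``Copulas Related to Manneville-Pomeau Processes''. arXiv:1109.2628.
\item[] Salez, J. (2024). ``Cutoff for Non-negatively Curved Markov Chains''. {\slshape Journal of the European Mathematical Society}, Vol. \textbf{26}, 4375-4392.
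\item[] Sarig, O. (2002). ``Subexponential Decay of Correlations''. {\slshape Inventiones Mathematicae}, Vol. \textbf{150}, 629-653.
\item[] Sellke, M. (2022). ``Cutoff for the Asymmetric Riffle Shuffle''. {\slshape Annals of Probability}, Vol. \textbf{50}, 2244-2287.
\item[] Sellke, M.; Shi, J. and Wang, J. (2025). ``Universality of Cutoff for Riffle Shuffling''. arXiv:2510.22783.
\item[] Thaler, M. (1980). ``Estimates of the Invariant Densities of Endomorphisms with Indifferent Fixed Points''. {\slshape Israel Journal of Mathematics}, Vol. \textbf{37}, 303-314.
\item[] Young, L.-S. (1999). ``Recurrence Times and Rates of Mixing''. {\slshape Israel Journal of Mathematics}, Vol. \textbf{110}, 153-188.
\end{description}
\end{document}
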